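\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\diff}{\mathrm{d}}
\DeclareMathOperator{\var}{var}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[A short proof of the rates of Jacobi polynomial gossip]{A short proof of the rates of Jacobi polynomial gossip in networks of given dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Agents on the vertices of a graph hold independent samples of one law, and estimate its mean by exchanging values with their neighbors. The main theorem of Berthier, Bach and Gaillard \cite{BBG} states that, in spectral dimension $d$, the mean square error after $t$ rounds is at most $t^{-d+o(1)}$ for the Jacobi polynomial iteration, and at least $t^{-d/2+o(1)}$ for simple and shift-register gossip. We give a short proof that compares these errors directly with the return probabilities of the random walk. The upper bound comes from a sign argument and the binomial series, and the lower bound from an induction. Neither asymptotics of orthogonal polynomials nor a Tauberian theorem is used. The original statement allows any shift-register parameter $\omega\in[1,2]$. We prove it for $\omega<2$, and show with a graph of bounded degree that it is false for $\omega=2$.
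\end{abstract}

\maketitle

\section{Introduction}

In the gossip problem, the agents of a network try to learn the average of their observations through local communications. Simple gossip \cite{BGPS} repeats an averaging step between neighbors, and shift-register gossip \cite{CSY} adds a constant momentum to this step. Berthier, Bach and Gaillard \cite{BBG} proposed a time-dependent momentum, taken from the recurrence of the Jacobi polynomials and tuned with the spectral dimension of the network. Their main result \cite[Theorem 6.1]{BBG} says that this doubles the exponent in the decay of the error. (All numbering refers to the arXiv version.)

The proof in \cite[Appendices C, G and I]{BBG} has three stages. A Tauberian argument turns the return probabilities, which define the spectral dimension, into estimates of the spectral measure near its edge. A domination lemma then replaces this measure with a power-law density. Finally, one integral is estimated for each method. For shift-register gossip, this uses an expansion in Chebyshev polynomials and Laplace's method. For the Jacobi iteration, the spectrum is cut into four zones, on which one imports the asymptotic bounds of \cite[Theorem 7.32.2]{Sze}.

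Later works obtain finer conclusions from stronger assumptions. On lattices, Berthier and Li \cite{BL} find an equivalent of the error, again from asymptotics of Jacobi polynomials. In quadratic optimization, Cunha et al.\ \cite{CGP} treat spectral densities with power-law edges, and Velikanov and Yarotsky \cite{VY} treat spectral measures whose distribution function is bounded by a power. Both proceed by comparison with a model measure.

In this paper, we estimate no integral against a model measure, and we never look at the distribution function of the spectral measure. We compare the squared polynomial of each method with the polynomials of the lazy random walk, whose integrals are the return probabilities themselves. The resulting proof takes about one page. It relies only on the spectral theorem and on the orthogonality, endpoint values and recurrence of the Jacobi polynomials.

The ingredients are classical. The two bounds of Lemma~\ref{lem:jacobi} are special cases of \cite[Theorems 7.2 and 7.32.1]{Sze}; see \cite{KKT} for related inequalities. We prove both at once, by a sign argument adapted from Szeg\H{o}'s proof of the first of these theorems. Bounding an error by a negative moment of the spectral measure is the method of source conditions from inverse problems, where Jacobi iterations go back to Brakhage \cite{Bra}; see also \cite{Han}. The induction for the lower bound is a discrete Riccati comparison. Our contribution is to show that these elementary tools give the whole theorem.

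One boundary case of the original statement cannot be proved, because it is false: the lower bound for shift-register gossip with $\omega=2$. We give a counterexample, which to our knowledge is new.

\medskip
\textbf{Outline of the paper.} Section~\ref{sec:setting} defines the model and the iterations. Section~\ref{sec:guarantees} states the theorem, and Section~\ref{sec:endpoint} discusses the case $\omega=2$. Appendix~\ref{ap:toolbox} identifies the polynomials of the Jacobi iteration, and Appendix~\ref{ap:proof} proves the theorem. Appendix~\ref{ap:counter} builds the counterexample, which plays no role in that proof.

\section{Problem setting}
\label{sec:setting}

Let $G=(V,E)$ be a locally finite graph, finite or infinite, and fix a vertex $v$.

\begin{definition}[Gossip matrix]
A \emph{gossip matrix} on $G$ is a symmetric matrix $W$ indexed by $V$, with nonnegative entries and rows summing to $1$, whose off-diagonal entries vanish outside the edges of $G$.
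\end{definition}

\begin{definition}[Spectral dimension]
Let $p_n=\big(((I+W)/2)^n\big)_{v,v}$ be the return probability of the lazy random walk. We say that $(G,W,v)$ has \emph{spectral dimension} $d_s\in[0,\infty)$ if
\begin{equation}
\label{eq:dimension}
p_n=n^{-d_s/2+o(1)}\qquad\text{as } n\to\infty \, .
\end{equation}
\end{definition}

The observations $\xi=(\xi_w)_{w\in V}$ are i.i.d., with a law $\nu$ of mean $\mu$ and variance $\var\nu\in(0,\infty)$. Each method below produces vectors $x^t=(x^t_w)_{w\in V}$, and we measure its performance at $v$ by
\begin{equation*}
\cE_t=\frac{\E[(x^t_v-\mu)^2]}{\var\nu} \, .
\end{equation*}

\textbf{Simple and shift-register gossip.} The shift-register iteration with parameter $\omega$ is
\begin{equation}
\label{eq:shift}
x^0=\xi \, ,\qquad x^1=W\xi \, ,\qquad x^{t+1}=\omega Wx^t+(1-\omega)x^{t-1} \, .
\end{equation}
Simple gossip, $x^t=W^t\xi$, is the case $\omega=1$.

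\medskip
\textbf{The Jacobi polynomial iteration.} Given a parameter $d\geq0$, put $\alpha=d/2$. The iteration is
\begin{equation}
\label{eq:jacobi}
x^0=\xi \, ,\qquad x^1=\frac{(\alpha+2)W\xi+\alpha\xi}{2(\alpha+1)} \, ,\qquad x^{t+1}=a_tWx^t+b_tx^t-c_tx^{t-1} \, ,
\end{equation}
where, for $t\geq1$,
\begin{equation*}
a_t=\frac{(2t+\alpha+1)(2t+\alpha+2)}{2(t+1+\alpha)^2} \, ,\quad
b_t=\frac{\alpha^2(2t+\alpha+1)}{2(t+1+\alpha)^2(2t+\alpha)} \, ,\quad
c_t=\frac{t^2(2t+\alpha+2)}{(t+1+\alpha)^2(2t+\alpha)} \, .
\end{equation*}

\section{Performance guarantees in graphs of given spectral dimension}
\label{sec:guarantees}

\begin{theorem}
\label{thm:main}
Assume that $(G,W,v)$ has spectral dimension $d_s$.
\begin{enumerate}
\item Simple gossip, and shift-register gossip \eqref{eq:shift} with any $\omega\in[1,2)$, satisfy
\begin{equation}
\label{eq:lower}
\liminf_{t\to\infty}\frac{\ln\E[(x^t_v-\mu)^2]}{\ln t}\geq-\frac{d_s}{2} \, .
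\end{equation}
\item The Jacobi polynomial iteration \eqref{eq:jacobi} with $d=d_s$ satisfies
\begin{equation}
\label{eq:upper}
\limsup_{t\to\infty}\frac{\ln\E[(x^t_v-\mu)^2]}{\ln t}\leq-d_s \, .
\end{equation}
\end{enumerate}
\end{theorem}

This is \cite[Theorem 6.1]{BBG}, with the same hypotheses and conclusions, except that the false case $\omega=2$ is removed. It is proved in Appendix~\ref{ap:proof} through two inequalities, valid on every graph and at every time. For simple and shift-register gossip, there are an integer $K$ and a real $\delta\in(0,1)$, depending only on $\omega\in[1,2)$, such that
\begin{equation}
\label{eq:compare-lower}
\cE_t\geq p_{2Kt}-(1-\delta)^{2Kt} \, .
\end{equation}
Thus a constant momentum speeds up the random walk by at most a constant factor. For the Jacobi polynomial iteration and any $0<\kappa<\alpha$,
\begin{equation}
\label{eq:compare-upper}
\cE_t\leq\binom{t+\alpha}{t}^{-2\kappa/\alpha}\,\sum_{n\geq0}\binom{n+\kappa-1}{n}p_n \, .
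\end{equation}
Here the first factor is of order $t^{-2\kappa}$. The series does not depend on $t$, and converges for $\kappa<d_s/2$.

\section{The shift-register iteration with parameter \texorpdfstring{$\omega=2$}{2}}
\label{sec:endpoint}

The argument of \cite[Appendix I.3]{BBG} uses the part of the spectrum of $W$ that lies in $[2\sqrt{\omega-1}/\omega,1]$. For $\omega=2$ this interval is a single point, and the conclusion itself fails.

\begin{proposition}
\label{prop:counter}
There is a triple $(G,W,v)$ of spectral dimension $3$, with all degrees at most $18$, on which shift-register gossip with $\omega=2$ satisfies $\cE_t\leq t^{-2}/9$ whenever $t$ is a power of $3$. In particular, the left-hand side of \eqref{eq:lower} is at most $-2$, while the right-hand side is $-3/2$.
\end{proposition}

The construction is given in Appendix~\ref{ap:counter}. It is a discrete relative of the spaces of Laakso \cite{Laa}, whose spectrum is also computed by a decomposition into simple pieces \cite{RS}.

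This does not make $\omega=2$ a useful choice. In that case $x^t=T_t(W)\xi$, where $T_t$ is the Chebyshev polynomial, $T_t(\cos\theta)=\cos t\theta$. From $T_{2t}=2T_t^2-1$ we get
\begin{equation*}
T_t^2+T_{2t}^2=4\Big(T_t^2-\frac38\Big)^2+\frac7{16} \, ,
\end{equation*}
so that $\cE_t+\cE_{2t}\geq7/16$ by \eqref{eq:spectral} below. Hence there is no graph on which the error tends to $0$, and \eqref{eq:lower} holds for $\omega=2$ once $\liminf$ is replaced by $\limsup$.

\section{Conclusion}

The rates of \cite{BBG} follow from elementary pointwise inequalities between polynomials, and the spectral dimension enters only through its definition. This route gives the exponents, which is what the theorem asserts; it does not give the sharp constants known on lattices \cite{BL}. The correction at $\omega=2$ leaves the comparison between the methods unchanged.

\appendix

\section{Toolbox on Jacobi polynomials}
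\label{ap:toolbox}

We quote only the following standard formulas \cite[Eqs.~(4.1.1), (4.1.4), (4.3.3), (4.5.1)]{Sze}. For $\alpha\geq0$, the Jacobi polynomials $P_t=P_t^{(\alpha,0)}$ have degree $t$ and are orthogonal for the weight $(1-\lambda)^\alpha$ on $[-1,1]$. Their endpoint values are $P_t(1)=\binom{t+\alpha}{t}$ and $P_t(-1)=(-1)^t$. They satisfy $P_0=1$, $P_1(\lambda)=((\alpha+2)\lambda+\alpha)/2$ and, for $t\geq1$,
\begin{multline*}
2(t+1)(t+1+\alpha)(2t+\alpha)P_{t+1}(\lambda)\\
=(2t+\alpha+1)\big[(2t+\alpha+2)(2t+\alpha)\lambda+\alpha^2\big]P_t(\lambda)-2t(t+\alpha)(2t+\alpha+2)P_{t-1}(\lambda) \, .
\end{multline*}
Written for $P_t/P_t(1)$, this recurrence is \eqref{eq:jacobi}; this is how the iteration was designed. Its iterates are therefore $x^t=Q_t((I-W)/2)\xi$, where $Q_t(s)=P_t(1-2s)/P_t(1)$ has degree $t$ and satisfies
\begin{equation}
\label{eq:facts}
Q_t(0)=1 \, ,\qquad |Q_t(1)|=\binom{t+\alpha}{t}^{-1} \, ,\qquad \int_0^1s^\alpha Q_t(s)R(s)\,\diff s=0\quad\text{if }\deg R<t \, .
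\end{equation}

\section{Proof of Theorem \ref{thm:main}}
\label{ap:proof}

\subsection{Preliminaries}

Being symmetric and stochastic, $W$ is a self-adjoint contraction of $\ell^2(V)$. Put $L=(I-W)/2$, and let $e_v$ be the indicator of $v$. The spectral theorem gives a probability measure $\sigma$ on $[0,1]$ such that $\langle e_v,F(L)e_v\rangle=\int F\,\diff\sigma$ for all polynomials $F$.

Each of our methods has the form $x^t=Q_t(L)\xi$, with $Q_t$ a polynomial and $Q_t(0)=1$. As the rows of $L$ sum to $0$, we have $x^t_v-\mu=\sum_wQ_t(L)_{v,w}(\xi_w-\mu)$, a finite sum of independent centered terms. Hence
\begin{equation}
\label{eq:spectral}
\cE_t=\Vert Q_t(L)e_v\Vert^2=\int Q_t(s)^2\,\diff\sigma(s) \, ,\qquad\text{while}\qquad p_n=\int(1-s)^n\,\diff\sigma(s) \, .
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}: simple and shift-register gossip}

Here
\begin{equation*}
Q_0=1 \, ,\qquad Q_1=1-2s \, ,\qquad Q_{t+1}=\omega(1-2s)Q_t-(\omega-1)Q_{t-1} \, .
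\end{equation*}
Fix an integer $K>2\omega/(2-\omega)\geq2$ and put $r=(1-s)^K$. The two inequalities
\begin{equation*}
r\leq1-2s \, ,\qquad r+\frac{\omega-1}{r}\leq\omega(1-2s)
\end{equation*}
hold on some interval $[0,\delta]$ with $0<\delta<1$. Indeed, they are equalities at $s=0$, where the derivatives of the two sides compare as $-K<-2$ and $-(2-\omega)K<-2\omega$.

On $[0,\delta]$, we have $Q_t\geq rQ_{t-1}>0$ for all $t\geq1$. The first inequality is the case $t=1$, and the second gives the induction step:
\begin{equation*}
Q_{t+1}\geq\Big(\omega(1-2s)-\frac{\omega-1}{r}\Big)Q_t\geq rQ_t \, .
\end{equation*}
Thus $Q_t\geq r^t$ on $[0,\delta]$, and so $Q_t(s)^2\geq(1-s)^{2Kt}-(1-\delta)^{2Kt}$ on all of $[0,1]$. Integrating against $\sigma$ gives \eqref{eq:compare-lower}. By \eqref{eq:dimension}, its right-hand side is $t^{-d_s/2+o(1)}$, which proves \eqref{eq:lower}. \qed

\subsection{Proof of Theorem \ref{thm:main}: Jacobi polynomial iteration}

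Now $Q_t$ is the polynomial of \eqref{eq:facts}.

\begin{lemma}
\label{lem:jacobi}
For all $t\geq1$ and $y\in[0,1]$, we have $Q_t(y)^2\leq1$ and $y^\alpha Q_t(y)^2\leq\binom{t+\alpha}{t}^{-2}$.
\end{lemma}

\begin{proof}
Write $Q=Q_t$. For each complex zero $z$ of $Q$, put $R_z(s)=Q(s)/(s-z)$. The orthogonality of $Q$ to $\overline{R_z}$ reads
\begin{equation*}
\int_0^1s^\alpha(s-z)|R_z(s)|^2\,\diff s=0 \, .
\end{equation*}
Hence $z$ is real, and the integrand equals $s^\alpha QR_z$. It is nonpositive before $z$ and nonnegative after $z$, with total integral zero, so its integral over $[0,y]$ is nonpositive. As $Q'=\sum_zR_z$, where zeros are counted with multiplicity, we get
\begin{equation*}
\int_0^ys^\alpha\,(Q^2)'(s)\,\diff s\leq0 \, ,\qquad\text{with equality for }y=1 \, .
\end{equation*}
If $\alpha=0$, this says $Q(y)^2\leq1$, which is both claims. If $\alpha>0$, an integration by parts gives
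\begin{equation}
\label{eq:mean}
y^\alpha Q(y)^2\leq\int_0^y\alpha s^{\alpha-1}Q(s)^2\,\diff s \, ,\qquad\text{with equality for }y=1 \, .
\end{equation}
The right-hand side increases with $y$, so it is at most $Q(1)^2$. This is the second claim. For the first, let $y$ be the smallest maximizer of $Q^2$ on $[0,1]$. If $y>0$, the right-hand side of \eqref{eq:mean} is strictly less than $y^\alpha Q(y)^2$, a contradiction. So the maximum is $Q(0)^2=1$.
\end{proof}

If $d_s=0$, the bound $Q_t^2\leq1$ already gives \eqref{eq:upper}. Otherwise, let $0<\kappa<\alpha=d_s/2$. The lemma and the binomial series give, for $s\in[0,1]$,
\begin{equation*}
Q_t(s)^2\leq\big(Q_t(s)^2\big)^{\kappa/\alpha}\leq\binom{t+\alpha}{t}^{-2\kappa/\alpha}s^{-\kappa}
=\binom{t+\alpha}{t}^{-2\kappa/\alpha}\sum_{n\geq0}\binom{n+\kappa-1}{n}(1-s)^n \, ,
\end{equation*}
where the last two expressions are $+\infty$ at $s=0$. The terms are nonnegative, so we may integrate them one by one against $\sigma$. This gives \eqref{eq:compare-upper}.

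For any $a>-1$, we have $\binom{n+a}{n}=\prod_{k=1}^n(1+a/k)=n^{a+o(1)}$. By \eqref{eq:dimension}, the general term of the series in \eqref{eq:compare-upper} is thus $n^{\kappa-1-d_s/2+o(1)}$, and the series converges. Hence $\cE_t\leq t^{-2\kappa+o(1)}$. Letting $\kappa$ increase to $d_s/2$ proves \eqref{eq:upper}. \qed

\section{Proof of Proposition \ref{prop:counter}}
\label{ap:counter}

We build a graph whose spectral measure at $v$ is carried by the zeros of $T_1,T_3,T_9,\dots$. These sets of zeros are nested, so $T_{3^k}$ vanishes on most of the mass.

\medskip
\textbf{The graph.} Let $\Omega$ be the set of sequences $(u_0,u_1,\dots)$ of digits in $\{0,\dots,8\}$ with finitely many non-zero terms. Let $A_n$ be the operator on $\ell^2(\Omega)$ that averages over the digit $u_n$: its entry at $(u,u')$ is $1/9$ if $u$ and $u'$ agree outside position $n$, and $0$ otherwise. The $A_n$ are stochastic matrices and commuting orthogonal projections.

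Take $V=\Z\times\Omega$ and $v=(0,\mathbf{0})$. For $h,h'\in\Z$, define the block of $W$ between the levels $\{h\}\times\Omega$ and $\{h'\}\times\Omega$ as
\begin{equation*}
\begin{cases}
A_n/2&\text{if }|h-h'|=1\text{ and }\max(|h|,|h'|)=3^n\text{ for some }n\geq0 \, ,\\
I/2&\text{for the other pairs with }|h-h'|=1 \, ,\\
0&\text{if }|h-h'|\neq1 \, .
\end{cases}
\end{equation*}
The edges of $G$ are the pairs with a positive entry. Then $W$ is a gossip matrix on $G$, and all degrees are at most $18$.

\medskip
\textbf{The spectral measure.} Put $f_0=e_{\mathbf{0}}\in\ell^2(\Omega)$, $f_{n+1}=A_nf_n$ and $g_n=f_n-f_{n+1}$. The vector $f_n$ is the uniform probability on $9^n$ sequences, so $\Vert f_n\Vert^2=9^{-n}$. It follows that $e_{\mathbf{0}}=\sum_{n\geq0}g_n$ and $\Vert g_n\Vert^2=\frac89\,9^{-n}$. Moreover,
\begin{equation}
\label{eq:g}
A_mg_n=g_n\quad\text{for }m<n \, ,\qquad A_ng_n=0 \, .
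\end{equation}
In particular the $g_n$ are pairwise orthogonal.

Let $N=3^n$. By \eqref{eq:g}, the span of the vectors $e_h\otimes g_n$, $|h|<N$, is invariant under $W$, which acts on it as one half of the adjacency matrix of the path $\{-N+1,\dots,N-1\}$. This matrix has eigenvalues $\cos(j\pi/(2N))$, $0<j<2N$, with orthonormal eigenvectors $h\mapsto N^{-1/2}\sin(j\pi(h+N)/(2N))$. The square of the $j$-th eigenvector at $h=0$ is $1/N$ for odd $j$, and $0$ for even $j$. These invariant subspaces are pairwise orthogonal and $e_v=\sum_ne_0\otimes g_n$. Thus, for all polynomials $F$,
\begin{equation}
\label{eq:measure}
\langle e_v,F(W)e_v\rangle=\frac89\sum_{n\geq0}27^{-n}\sum_{\substack{0<j<2\cdot3^n\\ j\text{ odd}}}F\Big(\cos\frac{j\pi}{2\cdot3^n}\Big) \, .
\end{equation}

\textbf{The error.} Take $t=3^k$ and $F=T_t^2$, so that the left-hand side of \eqref{eq:measure} is $\cE_t$. The terms with $n\leq k$ vanish, because $\cos(3^{k-n}j\pi/2)=0$ for odd $j$. For $n>k$, the inner sum has $3^n$ terms, each at most $1$. Hence
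\begin{equation*}
\cE_t\leq\frac89\sum_{n>k}9^{-n}=\frac{1}{9t^2} \, .
\end{equation*}

\textbf{The spectral dimension.} For any $t\geq1$, take $F(\lambda)=((1+\lambda)/2)^t$ in \eqref{eq:measure}:
\begin{equation*}
p_t=\frac89\sum_{n\geq0}27^{-n}\sum_{\substack{0<j<2\cdot3^n\\ j\text{ odd}}}\cos^{2t}\Big(\frac{j\pi}{4\cdot3^n}\Big) \, .
\end{equation*}
Below, $c$, $C$ and $C'$ are positive absolute constants. For a lower bound, keep only the term with $j=1$ and $t\leq9^n<9t$. Since $\cos^{2t}\theta\geq1-t\theta^2$, we get $p_t\geq\frac89\,27^{-n}(1-\pi^2/16)\geq c\,t^{-3/2}$.

For an upper bound, put $\rho_n=\sqrt t/3^n$. Since $\cos^2\theta\leq e^{-\theta^2}$ on $[0,\pi/2]$ and $\pi^2/16>1/2$, the inner sum is at most
\begin{equation*}
\sum_{j\geq1}e^{-j^2\rho_n^2/2}\leq C\min(\rho_n^{-1},\rho_n^{-4}) \, .
\end{equation*}
Here the first bound comes from a comparison with an integral, and the second from $e^{-y}\leq2/y^2$ for $y>0$. As $27^{-n}=t^{-3/2}\rho_n^3$, we obtain
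\begin{equation*}
p_t\leq C\,t^{-3/2}\sum_{n\geq0}\min(\rho_n^2,\rho_n^{-1})\leq C'\,t^{-3/2} \, ,
\end{equation*}
because $(\rho_n)$ is a geometric sequence of ratio $1/3$. Therefore $d_s=3$. \qed

\end{document}
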